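\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lmu}[1]{\left\Vert #1\right\Vert_{L^\mu}}

\title{The Wasserstein Accountant from One Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein differential privacy (WDP) measures the effect of one record by a transport distance. The main result of Yang, Qi and Zhou on WDP is a tail bound, the Wasserstein accountant, which they obtain from an advanced composition theorem and a formula for the loss of one step. However, neither intermediate result is needed. For the Gaussian laws with which they compute, we prove the accountant for all parameter values by coupling two complete runs and applying Minkowski's inequality once. The same argument proves the composition theorem for non-adaptive steps. Read without restrictions, both published statements are false, so no proof can cover them in that generality. We give counterexamples, a sharp adaptive composition bound, and the exact condition under which the accountant holds for true subsampling at all sensitivities.
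\end{abstract}

\section{Introduction}

Differential privacy \citep{DMNS} limits how much the law of an algorithm's output can depend on one record. Training a model takes many steps, so applications in deep learning rely on an accountant that turns information about single steps into a budget for the whole run \citep{Abadi}. \citet{YQZ}, cited below as YQZ, measure this dependence by the Wasserstein distance. Their theory culminates in the \emph{Wasserstein accountant} (their Theorem~3 and its rearrangement, Corollary~1). Its proof uses advanced composition (their Theorem~1), which is argued through the triangle, Markov and Jensen inequalities, and an identity for the loss of one step (their Theorem~2).

However, once two datasets are fixed, the Wasserstein distance between the output laws is a number, and there is no tail to estimate. To bound this number it is enough to exhibit one coupling. For the accountant, two runs with independent noise already give the required expression. Our contributions are the following.

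Firstly, we prove the accountant in a few lines (Theorem~\ref{thm:tail}). The proof covers the Gaussian laws from which YQZ derive their formula, with every order, dimension, sampling rate, noise scale and sequence of sensitivities. It uses no result of YQZ and no theorem of optimal transport. It also shows that the term $\beta^{-1}\log(1/\delta)$ in their budget can be dropped.

Secondly, we prove advanced composition in the same way for steps of the declared type $\M_t:\mathcal D\to\mathcal R_t$ with independent randomness (Theorem~\ref{thm:comp}). For steps that also read earlier outputs, we prove a sharp substitute (Theorem~\ref{thm:adapt}).

Thirdly, we show that some restriction is unavoidable in each case. The composition theorem fails for general adaptive steps. The accountant can fail for the actual subsampled mechanism, whose law is a mixture of Gaussians and not the single Gaussian that YQZ put in its place. Theorem~\ref{thm:mix} says when it remains valid for that mechanism.

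\section{Related Work}

The moments accountant \citep{Abadi} and the Bayesian accountant \citep{TF} apply Markov's inequality to the exponential of a random privacy loss, and the proof of YQZ follows this pattern. We know of no other proof of their theorem. The Gaussian difference $Z_t$ that we use comes from their proof of Theorem~2, where its variance corresponds to independent outputs. Our change is to couple entire runs and to ask only for an upper bound.

The coupling methods are classical. Taking a product of couplings is the usual proof of tensorisation for Wasserstein distances; see \citet[Lemma~3]{MR}. Theorem~\ref{thm:comp} is an application of that argument. The step-by-step coupling in Theorem~\ref{thm:adapt} is found in \citet{Rusch}, \citet{Marton} and \citet[Section~2.4]{DGW}. An almost sure bound on a sum of adaptively chosen losses is the hypothesis behind privacy filters \citep{RRUV}. Example~\ref{ex:adapt} uses a device familiar from adapted transport \citep{BBBE}: a small change in the first coordinate of a process can carry information about the second.

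\section{Wasserstein Differential Privacy}

In this section we fix the definitions. Throughout, $1\le\mu<\infty$, $\beta>0$ and $0<\delta<1$. For a real random variable $V$ we write $\Lmu{V}=(\E|V|^\mu)^{1/\mu}$.

\begin{definition}[Wasserstein distance]
For laws $P,Q$ on a complete separable metric space with metric $\rho$,
\[
W_\mu(P,Q)=\inf\Lmu{\rho(X,Y)},
\]
where the infimum is over all couplings, that is, all pairs with $X\sim P$ and $Y\sim Q$.
\end{definition}

\begin{definition}[WDP; \citealp{YQZ}]
Let $Pr_\M(D)$ be the output law of $\M$ on the dataset $D$. The privacy loss of an adjacent pair $D,D'$ is
\[
W=W_\mu\big(Pr_\M(D),Pr_\M(D')\big).
\]
The algorithm is \emph{$(\mu,\varepsilon)$-WDP} if $W\le\varepsilon$ for every adjacent pair. It is \emph{generalized $(\mu,\varepsilon)$-WDP} if $\Pr[W\ge\varepsilon]\le\delta$ for every adjacent pair.
\end{definition}

Since $W$ is not random, the last probability is $0$ or $1$. The generalized notion therefore says exactly that $W<\varepsilon$ for every adjacent pair.

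\medskip\noindent\textbf{Conventions.}
An algorithm made of steps $\M_1,\dots,\M_T$ releases the transcript of all $T$ outputs. Step $t$ takes values in a complete separable metric space $(\mathcal R_t,\rho_t)$. YQZ do not specify a metric on transcripts, so we allow any metric $\rho$ with
\begin{equation}\label{eq:metric}
\max_t\rho_t(x_t,y_t)\le\rho(x,y)\le\sum_t\rho_t(x_t,y_t).
\end{equation}
This includes all $\ell_p$ product metrics. Our upper bounds use only the second inequality. We write $X=(X_1,\dots,X_T)$ for a run on $D$ and $Y=(Y_1,\dots,Y_T)$ for a run on $D'$.

\section{A Property of WDP}

\begin{proposition}[Coupling Bound]\label{prop:couple}
For every coupling $(X,Y)$ of the two runs,
\[
W\le\sum_{t=1}^T\Lmu{\rho_t(X_t,Y_t)}.
\]
\end{proposition}

This is Minkowski's inequality applied to \eqref{eq:metric}. The one-line proof opens the appendix.

\section{Accounting in Deep Learning}

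\subsection{Advanced Composition}

Theorem~1 of YQZ asserts that a composition of $(\mu,\varepsilon)$-WDP steps is generalized $(\mu,\varepsilon)$-WDP if, for every adjacent pair,
\begin{equation}\label{eq:cond}
\exp\Big[\beta\sum_{t=1}^T\E w_t-\beta\varepsilon\Big]\le\delta,
\end{equation}
where $w_t$ is the loss of step $t$. As $\delta<1$, condition \eqref{eq:cond} forces $\sum_t\E w_t<\varepsilon$. Hence the assertion holds whenever $W\le\sum_t\E w_t$.

\begin{theorem}[Advanced Composition]\label{thm:comp}
Let the steps $\M_t:\mathcal D\to\mathcal R_t$ use independent randomness, and let $w_t=W_\mu(Pr_{\M_t}(D),Pr_{\M_t}(D'))$. Then $W\le\sum_t w_t$. In particular, \eqref{eq:cond} implies generalized $(\mu,\varepsilon)$-WDP.
\end{theorem}

The proof, in the appendix, applies Proposition~\ref{prop:couple} to a product of couplings.

YQZ also describe their steps as adaptive. Step $t$ is then given by Markov kernels $P_t(\cdot\mid x_{<t})$ on $D$ and $Q_t(\cdot\mid y_{<t})$ on $D'$, and one must say at which histories its loss is measured. Example~\ref{ex:adapt} rules out three natural choices. A choice that works is to generate the two runs together, drawing each pair $(X_t,Y_t)$ from an optimal coupling of the two current conditional laws, and to set
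\begin{equation}\label{eq:wt}
w_t=W_\mu\big(P_t(\cdot\mid X_{<t}),\,Q_t(\cdot\mid Y_{<t})\big),\qquad S=\sum_{t=1}^T w_t.
\end{equation}

\begin{theorem}[Adaptive Composition]\label{thm:adapt}
Let the steps be arbitrary kernels, with $w_t$ and $S$ as in \eqref{eq:wt}. If $\mu=1$, then $W\le\E S$. If $\mu>1$ and $S\le a$ almost surely for a constant $a$, then
\begin{equation}\label{eq:adapt}
W^\mu\le a^{\mu-1}\,\E S.
\end{equation}
In particular, \eqref{eq:cond} implies generalized $(\mu,\varepsilon)$-WDP if $\mu=1$, or if $S$ is almost surely constant for each adjacent pair.
\end{theorem}

The proof is in the appendix and uses H\"older's inequality. Example~\ref{ex:sharp} attains \eqref{eq:adapt}. Neither composition theorem is used in what follows.

\subsection{Gaussian Steps and Absolute Moment}

Let each $\mathcal R_t$ be $\mathbb R^n$ with the norm $\Vert x\Vert_\mu=(\sum_i|x_i|^\mu)^{1/\mu}$, as in the proof of Theorem~2 of YQZ. Fix a sampling rate $q\in[0,1]$, a noise scale $\sigma>0$ and sensitivities $d_t\ge0$. Put
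\[
\tau^2=(1-2q+2q^2)\sigma^2,\qquad s^2=\tau^2+\sigma^2=(2-2q+2q^2)\sigma^2 .
\]
YQZ compute with the coordinate laws $\mathcal N(qd_t,\tau^2)$ on $D$ and $\mathcal N(0,\sigma^2)$ on $D'$. We allow somewhat more.

\begin{definition}[Gaussian steps]\label{def:gauss}
$\M$ has \emph{Gaussian steps} if, for each adjacent pair in a suitable order, its two runs have the laws of
\begin{equation}\label{eq:gauss}
X_t=c_t+qv_t+\tau\xi_t,\qquad Y_t=c_t+\sigma\eta_t\qquad(1\le t\le T).
\end{equation}
Here all $\xi_t,\eta_t$ are independent standard Gaussian vectors. The sequence $(c_t)$, which represents the common records, may be random but is drawn before the run, independently of the noise. The shift $v_t$ is any measurable function of $X_{<t}$ whose coordinates satisfy $|v_{ti}|\le d_t$.
\end{definition}

The case in YQZ is $c_t=0$ and $v_t=(d_t,\dots,d_t)$. Every shift with $\Vert v_t\Vert_2\le d_t$ is covered too. With $G\sim\mathcal N(0,1)$, define
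\[
A(d)=\big(n\,\E|qd+sG|^\mu\big)^{1/\mu}.
\]
Thus $A(d_t)$ is their quantity $[\sum_{i=1}^n\E|Z_{ti}|^\mu]^{1/\mu}$, where $Z_{ti}\sim\mathcal N(qd_t,s^2)$. They write $\inf_{d_t}$ in front of it. With $d_t$ the given sensitivity of step $t$, as in their hypotheses, this infimum is over one value. Example~\ref{ex:inf} shows that it cannot in general be taken over different pairs of gradients.

\subsection{The Wasserstein Accountant}

We now state the main theorem.

\begin{theorem}[Tail Bound]\label{thm:tail}
If $\M$ has Gaussian steps, then $W\le\sum_tA(d_t)$ for every adjacent pair. Hence $\M$ is $(\mu,\varepsilon)$-WDP, and generalized $(\mu,\varepsilon)$-WDP, when $\log\delta=\beta\sum_tA(d_t)-\beta\varepsilon$, that is, when
\begin{equation}\label{eq:budget}
\varepsilon=\sum_{t=1}^TA(d_t)+\frac1\beta\log\frac1\delta .
\end{equation}
\end{theorem}

The proof, in the appendix, subtracts the two equations in \eqref{eq:gauss} and applies Proposition~\ref{prop:couple}.

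Actual subsampling includes the differing record with probability $q$; it does not scale that record by $q$. We say that $\M$ has \emph{subsampled steps} if Definition~\ref{def:gauss} holds with the equation for $X_t$ replaced by
\[
X_t=c_t+B_tv_t+\sigma\xi_t,\qquad \Vert v_t\Vert_2\le d_t,
\]
where the $B_t$ are Bernoulli$(q)$ variables, independent of one another, of $(c_t)$ and of the noise. This includes non-adaptive noisy sums under Poisson sampling, with adjacency given by adding or removing a record.

\begin{theorem}[Subsampling]\label{thm:mix}
Let $\kappa=n^{\max(1/\mu-1/2,\,0)}$. If $\M$ has subsampled steps, then
\begin{equation}\label{eq:mix}
W\le\kappa\,q^{1/\mu}\sum_{t=1}^Td_t .
\end{equation}
Moreover, for fixed $n,q,\mu,\sigma,\beta,\delta$:
\begin{enumerate}
\item[(a)] The budget \eqref{eq:budget} is valid for all such algorithms, whatever $T$ and the $d_t$, if and only if $q=0$ or $n^{\min(1,\mu/2)}q^{\mu-1}\ge1$. This always holds for $\mu=1$.
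\item[(b)] If every $d_t\le\sigma$, the budget \eqref{eq:budget} is valid with no condition on $n,q,\mu$, even if each $A(d_t)$ is replaced by $\inf_{d\ge0}A(d)=A(0)$.
\end{enumerate}
\end{theorem}

The proof is in the appendix. It uses Proposition~\ref{prop:couple} with the same noise in both runs.

\section{Counterexamples}

The examples below work for any prescribed $\beta$ and $\delta$. Where a bit $b$ appears, $b=0$ and $b=1$ are the two adjacent datasets.

\subsection{Composition}

\begin{example}[Theorem~1 of YQZ fails for adaptive steps]\label{ex:adapt}
Let $a>0$ and let $U$ be a fair bit. The first output is $a(2U+b/8)$. The second is $a(U\oplus b)$, which is computed from the first output without access to the data. The two transcript laws are supported on
\[
\{(0,0),\,(2a,a)\}\qquad\text{and}\qquad\{(a/8,a),\,(17a/8,0)\}.
\]
By \eqref{eq:metric} these sets are at distance at least $a$, so $W\ge a$ for every $\mu$.

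The first step has loss at most $a/8$. The second has loss $0$ if we compare its marginal laws, which are both uniform on $\{0,a\}$. It has loss $0$ if we compare its conditional laws at any common history. It has expected loss $a/2$ if we compare them at the histories of two independent runs. Under all three readings, $\sum_t\E w_t\le5a/8$.

Take $\varepsilon=3a/4$ and $a\ge8\beta^{-1}\log(1/\delta)$. Each step is $(\mu,\varepsilon)$-WDP at every fixed history and \eqref{eq:cond} holds, yet $W>\varepsilon$.
\end{example}

\begin{example}[Theorem~\ref{thm:adapt} is sharp]\label{ex:sharp}
Let $\mu>1$ and $0<p<1$, and use the sum metric. Release $U\sim\text{Bernoulli}(p)$, followed by $k$ copies of $abU/k$. The optimal coupling at the first step gives both runs the same $U$, so $S=aU$ and $\E S=ap$. When $b=0$ the last $k$ outputs vanish, so every coupling has $\E\rho(X,Y)^\mu\ge a^\mu p$. Thus \eqref{eq:adapt} is an equality, and $W=ap^{1/\mu}$.

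Take $\varepsilon=a(p+p^{1/\mu})/2$, with $k$ and $a$ large. Each step is $(\mu,\varepsilon)$-WDP and \eqref{eq:cond} holds for the losses \eqref{eq:wt}, yet $W>\varepsilon$.
\end{example}

\subsection{Accountant}

\begin{example}[The mixture is not a Gaussian]
Take $T=n=\sigma=1$, $\mu=2$ and $q=1/4$, and one subsampled step with $c_1=0$ and $v_1=d$. Every coupling has
\[
\Vert X_1-Y_1\Vert_{L^2}\ge\Vert X_1\Vert_{L^2}-\Vert Y_1\Vert_{L^2}\ge d/2-1,
\]
while $A(d)=(d^2/16+13/8)^{1/2}\le d/4+2$. So $W$ exceeds \eqref{eq:budget} for large $d$.
\end{example}

\begin{example}[The infimum over gradients]\label{ex:inf}
Take $T=n=q=1$, so that Gaussian and subsampled steps coincide. On the datasets $\emptyset$, $\{0\}$ and $\{d\}$, release the sum of the records plus $\sigma G$. The smallest difference between adjacent sums is $0$, so an infimum over pairs gives $A(0)$. But the output means on $\emptyset$ and $\{d\}$ differ by $d$, so that pair has $W\ge d$, which is unbounded.
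\end{example}

\begin{example}[A common term that depends on the past]\label{ex:center}
Take $n=q=1$. Release $o_1=b+\sigma\xi_1$ and then $o_2=Ko_1+\sigma\xi_2$. At any fixed history the sensitivities are $1$ and $0$, so \eqref{eq:budget} does not depend on $K$. But the two means of $o_2$ differ by $K$, so $W\ge K$.
\end{example}

\section{Discussion}

\subsection{Relation to the Original Proof}

The proof of Theorem~\ref{thm:tail} needs Minkowski's inequality and the addition of independent Gaussian variances. A convexity remark extends it to shifts other than $(d_t,\dots,d_t)$. Three parts of the original argument disappear, and each had a gap.

(1) YQZ deduce $W\le\sum_tw_t$ from the triangle inequality for $W_\mu$. That inequality compares three laws on one space. It does not bound a joint law by its steps, as Example~\ref{ex:adapt} shows.

(2) After Markov's inequality they use $\E e^{\beta S}\le e^{\beta\E S}$ for the total loss $S$. Jensen's inequality goes the other way, so this step is valid only when $S$ is almost surely constant.

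(3) Their Theorem~2 states that the loss of step $t$ equals $A(d_t)$. For $q=1$ and $d_t=0$ the loss is $0$, while $A(0)>0$. The accountant needs only an upper bound.

\subsection{Limitations}

We have not proved the statements of YQZ under every reading, since the examples refute the broader ones. In particular, in stochastic gradient descent the gradients of the common records depend on earlier outputs. By Example~\ref{ex:center}, a WDP bound for that algorithm needs an assumption beyond the sensitivities of its steps. Our results also concern transport distance only. Releasing $\varepsilon b$ is $(\mu,\varepsilon)$-WDP and reveals $b$, so a WDP budget should not be read as a differential privacy budget.

\section{Conclusion}

For the Gaussian laws on which it is based, the Wasserstein accountant follows from one coupling and one use of Minkowski's inequality, and the parameters $\beta$ and $\delta$ only add slack. Other choices of coupling give non-adaptive composition, a sharp adaptive bound, and the range in which the accountant holds for true subsampling.

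\appendix
\section{Proofs of the Proposition and Theorems}

The complete proof of the main theorem consists of Sections~\ref{app:prop} and~\ref{app:tail}.

\subsection{Proof of Proposition~\ref{prop:couple} (Coupling Bound)}\label{app:prop}

\begin{proof}
By the definition of $W_\mu$, then \eqref{eq:metric}, then Minkowski's inequality,
\[
W\le\Lmu{\rho(X,Y)}\le\Big\Vert\sum_t\rho_t(X_t,Y_t)\Big\Vert_{L^\mu}\le\sum_t\Lmu{\rho_t(X_t,Y_t)}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:comp} (Advanced Composition)}

\begin{proof}
Fix $\theta>0$. For each $t$ choose a coupling $(X_t,Y_t)$ of the two laws of step $t$ with $\Lmu{\rho_t(X_t,Y_t)}\le w_t+\theta$, and draw these $T$ pairs independently. Then $X$ and $Y$ are runs on $D$ and $D'$, so Proposition~\ref{prop:couple} gives $W\le\sum_tw_t+T\theta$. Let $\theta\to0$. Under \eqref{eq:cond} we get $W\le\sum_tw_t<\varepsilon$.
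\end{proof}

\subsection{Proof of Theorem~\ref{thm:adapt} (Adaptive Composition)}

We use one standard fact, only to make the construction measurable. On Polish spaces with a continuous nonnegative cost, if two laws depend measurably on a parameter, then an optimal coupling of them can be chosen measurably in that parameter \citep[Corollary~5.22]{Villani}.

\begin{proof}
Take the pair of histories as the parameter, so that the joint process behind \eqref{eq:wt} is well defined. Given the joint past, $X_t$ has law $P_t(\cdot\mid X_{<t})$. Hence $X$ is a run on $D$, and likewise $Y$ is a run on $D'$. Put $R_t=\rho_t(X_t,Y_t)$. The loss $w_t$ is a function of the joint past, and optimality gives
\begin{equation}\label{eq:condexp}
\E\big[R_t^\mu\mid X_{<t},Y_{<t}\big]=w_t^\mu .
\end{equation}
For $\mu=1$ this yields $W\le\sum_t\E R_t=\E S$.

Now let $\mu>1$ and $S\le a$. By \eqref{eq:condexp}, $R_t=0$ almost surely on $\{w_t=0\}$. When $w_t>0$, write $R_t=w_t^{1-1/\mu}\cdot R_tw_t^{1/\mu-1}$. H\"older's inequality for sums gives
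\[
\Big(\sum_tR_t\Big)^\mu\le S^{\mu-1}\sum_{t:\,w_t>0}\frac{R_t^\mu}{w_t^{\mu-1}}\le a^{\mu-1}\sum_{t:\,w_t>0}\frac{R_t^\mu}{w_t^{\mu-1}} .
\]
The expectation of the left side is at least $W^\mu$. By \eqref{eq:condexp}, that of the right side is $a^{\mu-1}\E S$. This proves \eqref{eq:adapt}. If $S$ is almost surely a finite constant, take $a=\E S$ to get $W\le\E S$. In both special cases, \eqref{eq:cond} gives $W\le\E S<\varepsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tail} (Tail Bound)}\label{app:tail}

\begin{proof}
The equations \eqref{eq:gauss} define a coupling of the two runs, in which
\[
X_t-Y_t=qv_t+(\tau\xi_t-\sigma\eta_t).
\]
The term in parentheses is independent of $v_t$, and its coordinates have law $\mathcal N(0,s^2)$. The function $m\mapsto\E|m+sG|^\mu$ is even and convex, hence nondecreasing in $|m|$. Since $|v_{ti}|\le d_t$, conditioning on $v_t$ gives
\[
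\E\Vert X_t-Y_t\Vert_\mu^\mu\le n\,\E|qd_t+sG|^\mu=A(d_t)^\mu .
\]
Proposition~\ref{prop:couple} now gives $W\le\sum_tA(d_t)$, which is less than the $\varepsilon$ in \eqref{eq:budget} because $\delta<1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mix} (Subsampling)}

\begin{proof}
We have $\Vert v\Vert_\mu\le\kappa\Vert v\Vert_2$ on $\mathbb R^n$. Equality holds for multiples of $(1,\dots,1)$ if $\mu\le2$, and of $(1,0,\dots,0)$ if $\mu\ge2$. Couple the runs by using the same $(c_t)$ and setting $\eta_t=\xi_t$, which changes neither law. Then $X_t-Y_t=B_tv_t$, so $\Vert X_t-Y_t\Vert_\mu\le\kappa d_tB_t$. Proposition~\ref{prop:couple} gives \eqref{eq:mix}. Below we write $g=\Lmu{G}$.

\smallskip\noindent(a) Since $n/\kappa^\mu=n^{\min(1,\mu/2)}$, the stated condition is equivalent to $\kappa q^{1/\mu}\le n^{1/\mu}q$. If it holds, then
\[
\kappa q^{1/\mu}d_t\le n^{1/\mu}qd_t\le A(d_t),
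\]
because the $L^\mu$ norm of $qd_t+sG$ is at least its mean. So \eqref{eq:mix} gives $W\le\sum_tA(d_t)$.

If it fails, take $T=1$, $c_1=0$ and a shift $v_1$ with $\Vert v_1\Vert_2=d$ and $\Vert v_1\Vert_\mu=\kappa d$. Consider the norm $N(V)=(\E\Vert V\Vert_\mu^\mu)^{1/\mu}$ on random vectors. We have $N(Y_1)=\sigma n^{1/\mu}g$ and $N(X_1)\ge\kappa q^{1/\mu}d-\sigma n^{1/\mu}g$. Every coupling satisfies $N(X_1-Y_1)\ge N(X_1)-N(Y_1)$, and $A(d)\le n^{1/\mu}(qd+sg)$. Therefore
\[
W-A(d)\ge\big(\kappa q^{1/\mu}-n^{1/\mu}q\big)d-n^{1/\mu}(2\sigma+s)g,
\]
which exceeds $\beta^{-1}\log(1/\delta)$ for large $d$.

\smallskip\noindent(b) By the convexity remark in Section~\ref{app:tail}, $\inf_{d\ge0}A(d)=A(0)=n^{1/\mu}sg$. Since $\kappa\le n^{1/\mu}$ and $d_t\le\sigma$, by \eqref{eq:mix} it suffices to show that $q^{1/\mu}\sigma\le sg$. If $\mu\ge2$, this follows from $g\ge1$ and $s\ge\sigma$. If $\mu\le2$, we use $g\ge\E|G|=\sqrt{2/\pi}$ and $s^2=2q\sigma^2+2(1-q)^2\sigma^2\ge2q\sigma^2$ to get
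\[
sg\ge\sqrt{4q/\pi}\;\sigma\ge q^{1/2}\sigma\ge q^{1/\mu}\sigma.\qedhere
\]
\end{proof}

\end{document}
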